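# Linear Performance Guarantees for "Treasure Hunt" When Actions Are Only Approximately Reversible

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent has to reach a goal in a strongly connected directed graph that it learns only by moving. Its travel can be kept linear in the weight of the graph if every edge has an opposite edge or, more generally, if the graph is Eulerian. Both conditions are exact. We study what happens when they hold only approximately.

Suppose that every edge can be undone by some unknown path at most $r$ times as long. We give a deterministic algorithm, PBA, whose travel is at all times $O(r^4)$ times the weight explored so far. Edge lengths are arbitrary positive numbers, and the algorithm is not told $r$. PBA adds one backtracking rule to nearest neighbor search and can host any heuristic-driven strategy. For fixed $r$, it has a constant competitive ratio for the on-line Chinese Postman problem.

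The Eulerian condition has no such stability. For every $\beta>1$, every deterministic algorithm needs $\Omega(weight^{1+c})$ steps, with $c=c(\beta)>0$, on some graphs whose cuts are all balanced to within a factor $\beta$.

## 1 Introduction

This paper asks (1) whether linear performance guarantees survive when actions can be undone only indirectly, and (2) whether they survive when a domain is almost, but not exactly, Eulerian. The first question is our main subject:

> An agent explores an unknown directed graph. It is promised that whatever it does can be undone at a comparable cost. The way back may consist of many edges that it has never tried. Can it find a goal, or explore everything, at a cost proportional to the sum of the edge lengths?

Smirnov, Koenig and Veloso [11] observed that performing an action does not teach an agent how to undo it. Their algorithm VECA copes with this when the undoing is a single action. Many domains are reversible in a weaker sense. (A) A driver who enters a one-way street gets back by driving around the block. (B) A vehicle without a reverse gear undoes a maneuver by a sequence of other maneuvers.

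A natural plan is to run depth-first search and to look for the way back whenever it is needed. If all lengths are equal, this works: each detour has length at most $r$ and ends with a new edge. With unequal lengths, that argument fails. The search for the way back along one long edge can require many long detours, each of which discovers only a tiny edge and must itself be undone.

## 2 Problem Descriptions

We use the model of [11]. The directed graph $G=(V,E)$ is finite and strongly connected, and it may have parallel edges. Each edge has a length $length(e)>0$, and $weight$ is the sum of all lengths. The agent starts at $v_{start}$. It recognizes goals and previously visited vertices, and it sees how many edges leave its current vertex. It learns the length and the head of an edge only by traversing it.

> **The On-line Chinese Postman Problem:** Traverse all edges and return to $v_{start}$.
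>
> **The Treasure Hunt Problem:** Reach a goal vertex, possibly with the help of heuristic values.

The cost is the length of the agent's walk. Let $d(u,v)$ be the directed distance in $G$. We consider two relaxations of the classical conditions.

- $G$ is **$r$-reversible**, for $r\ge1$, if $d(v,u)\le r\cdot length(e)$ for every edge $e=(u,v)$.
- $G$ is **$\beta$-balanced** if every vertex set has at most $\beta$ times as many leaving edges as entering edges.

Undirected graphs are 1-reversible. Eulerian graphs are exactly the 1-balanced ones. A graph is $\beta$-balanced if and only if it has a circulation with all values in $[1,\beta]$ [5, Theorem 2.3]. A cheapest circulation with all values at least 1 can be taken to be integral. Hence an agent with a map can tour a $\beta$-balanced graph at cost at most $\beta\cdot weight$.

A vertex, visited or not, is *open* if some edge leaving it is unexplored. Let $\delta(x)$ be the current distance from $x$ to the nearest open vertex. A shortest path to that vertex uses only explored edges, so the agent knows $\delta(x)$ for every visited $x$. We write $\hat d(u,v)$ for the distance along explored edges, which may be infinite.

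## 3 Previous Approaches

### 3.1 Uninformed Exploration Approaches

Eulerian graphs can be explored at cost $2\cdot weight$ [3], by the algorithm called BETA in [11]. Work on other directed graphs has concentrated on the *deficiency*, the number of edges that must be added to make the graph Eulerian [1, 3, 6]. The resulting guarantees deteriorate as the deficiency grows. In both of our classes, the deficiency can be proportional to $|E|$.

In a related model, the agent sees the neighbors of each visited vertex and has to visit all vertices. Baligács, Coester and Zbysiński [2] recently achieved a constant competitive ratio there for undirected graphs. Their algorithm retraces its paths, which our agent cannot do. For general directed graphs, the ratio in that model is linear in $|V|$ [7].

### 3.2 Heuristic-Driven Algorithms

Without heuristic values, agent-centered A* always moves to a nearest unexplored edge. On $r$-reversible graphs, the packing argument of Rosenkrantz, Stearns and Lewis [10] bounds its cost by $O(r\log|E|)\cdot weight$. It is not linear even on undirected graphs [9].

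VECA [11] is the closest predecessor of our work. It follows a given exploitation algorithm, restricts it on edge pairs that have been used $k$ times, and guarantees a cost of $(k/2+2)\cdot weight$. It requires every edge to have a twin, although the twin may have any length. Eberle et al. [4] give a scheme with a similar purpose for vertex exploration of undirected graphs.

### 3.3 Our Results

Theorem 1 gives a linear guarantee on all $r$-reversible graphs. To our knowledge, none was known for any fixed $r>1$. The guarantee refers to the explored weight, so it remains meaningful when the goal is found early in a large domain. Theorem 2 shows that no deterministic algorithm has a linear guarantee on $\beta$-balanced graphs for any $\beta>1$.

The proof of Theorem 1 uses the packing argument of [10]. It also borrows an idea from Jones's traveling salesman theorem [8]: a connected set looks like a line at most places and scales, and the exceptions can be charged to its length. We prove the version that we need from scratch. The proof of Theorem 2 uses the familiar lower-bound device of look-alike branches, one of which turns out to be a dead end.

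## 4 Profitable Backtracking Algorithm

The Profitable Backtracking Algorithm (PBA) maintains a *trail*. This is a directed walk $x_0,\dots,x_n$ along explored edges from $v_{start}$ to the current vertex. Let $t_i$ be the length of the part from $x_i$ to $x_n$. PBA also maintains an estimate of $r$:

$$\hat r=\max\Big\{1,\ \max_{e=(u,v)\text{ explored}}\frac{\min\{\hat d(v,u),\,\delta(v)\}}{length(e)}\Big\}.$$

A shortest path from $v$ to $u$ is either completely explored or contains an open vertex. Therefore $\hat r\le r$.

> **Input:** a parameter $k\ge0$ and an exploitation algorithm. Initially the trail consists of $v_{start}$.
>
> Repeat the following, where $p$ is the current vertex and $W$ is the total length of the explored edges. Execute the first step that applies.
>
> 1. If $p$ is a goal, stop. If no open vertex remains, return to $v_{start}$ along a shortest path and stop.
> 2. *(Explore.)* If $p$ is open, traverse an unexplored edge chosen by the exploitation algorithm. Append it to the trail.
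> 3. *(Free move.)* The exploitation algorithm proposes an explored path from $p$ to an open vertex. If this path and all earlier free moves have total length at most $kW$, follow it and append it.
> 4. *(Backtrack.)* If some index $i$ satisfies $\hat d(p,x_i)\le\hat r\,t_i$ and $\delta(x_i)\le t_i/2$, go to $x_i$ along a shortest explored path and delete the trail after $x_i$. Then follow a shortest path to a nearest open vertex and append it.
> 5. *(Greedy move.)* Follow a shortest path to a nearest open vertex and append it.

*Figure 1: The PBA framework*

For intuition, consider a long corridor with side alleys. Nearest neighbor search can walk past the alleys and then has to sweep the corridor again. PBA turns back once it has passed an alley by twice the distance to the unexplored part of that alley. Such a backtrack is profitable because it adds to the trail at most half of what it deletes. If the way back is unknown, PBA does not search for it. We will show that the agent is then close to an edge that is long enough to pay for the omission.

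Steps 3–5 end at an open vertex and are followed by step 2, so PBA terminates.

**Theorem 1** *On every $r$-reversible graph, and with every exploitation algorithm, the cost of PBA is at all times $O(r^4+kr)\cdot W$, where $W\le weight$ is the total length of the edges explored so far. The hidden constant is absolute.*

**Proof.** Fix a moment at which a step has just been completed. Let $H$ be the graph explored by then and $W$ its weight. Let $\Lambda$ be the total length of the greedy moves so far.

Let $P$ be the total length ever appended to the trail, and let $Q\le P$ be the total length deleted. Then $P\le W+kW+Q/2+\Lambda$, and so $P\le2(W+kW+\Lambda)$. The cost is at most $P+rQ+W$, where the last term covers the final return. It therefore suffices to prove

$$\Lambda=O(r^3W).\tag{1}$$

We do so in Sections 4.1–4.4.

### 4.1 The trail at a greedy move

Let $D$ be the distance in $H$ when edge directions are ignored. Reversibility gives $d\le rD$ on the vertices of $H$. From now on, "vertex," "edge" and "neighbor" refer to $H$ with directions ignored, and "within" refers to $D$. Put

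$$\varepsilon=\frac1{32r},\qquad K=2^{12}r^2 .$$

For a greedy move, we use the following notation:

- $p$ is its origin, and $y$ is a nearest open vertex;
- $\lambda=\delta(p)$ is its length, and $\mu=\lambda/r$;
- $e=(a,p)$ is the edge explored immediately before it.

Primed letters refer to a second move. We have $D(p,y)\le\lambda$, and

$$D(p,z)\ge\mu\quad\text{for every vertex $z$ that is open at the time of the move.}\tag{2}$$

Open vertices only disappear. In particular, the vertices $a'$ and $y'$ of every later greedy move are open at this time.

The moves with $length(e)>\varepsilon\mu$ have total length at most $32r^2W$, since different moves have different edges $e$. We discard them and assume that $length(e)\le\varepsilon\mu$.

**Lemma 1** *At a greedy move, the trail has a final segment, from some vertex $v$ to $p$, on which $\delta(x_i)>t_i/2$ throughout. Moreover, either $v=v_{start}$, or $v$ is incident with an edge longer than $\varepsilon\max\{\mu,D(p,v)\}$.*

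**Proof.** Call a trail edge $f=(u,v)$ *blocked* if $\hat d(v,u)>\hat r\cdot length(f)$. Take the segment after the last blocked edge, or the whole trail if there is none. On this segment, $\hat d(p,x_i)\le\hat r\,t_i$. Step 4 did not apply, so $\delta(x_i)>t_i/2$.

Suppose that the segment has length $t$ and follows the blocked edge $f=(u,v)$. The definition of $\hat r$ gives $\delta(v)\le r\cdot length(f)$. Hence $D(p,v)\le t<2r\cdot length(f)$. Also $\lambda\le rt+\delta(v)<3r^2\cdot length(f)$, which gives $\mu<3r\cdot length(f)$. ∎

### 4.2 Branches and marks

The following structure is used only in the analysis. Start with $Z_0=\{v_{start}\}$. Given $Z_{j-1}$, choose a vertex farthest from it, and join that vertex to $Z_{j-1}$ by a shortest undirected path $\gamma_j$. Let $Z_j=Z_{j-1}\cup\gamma_j$, and continue until all vertices are covered. We call $\gamma_j$ a *branch*, and its endpoint in $Z_{j-1}$ its *base*.

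The branches are edge-disjoint shortest paths. Their lengths are non-increasing and sum to at most $W$. The construction also gives two properties.

- **(B1)** If $\gamma_1$ has length at least $s$, every vertex is within $s$ of a branch of length at least $s$.
- **(B2)** For a vertex $z$ of $\gamma_j$, the distance along $\gamma_j$ from $z$ to the base equals $D(z,Z_{j-1})$.

Place a *mark* on both ends of every branch and on both ends of every edge. The size of a mark is the length of that branch or edge. Place one more mark, of size $W$, on $v_{start}$. The sizes sum to at most $5W$.

A *scale* is a number $2^i$ with $i\in\mathbb Z$. If $M(s)$ is the number of marks of size at least $s$, then summing a geometric series for each mark gives

$$\sum_{\text{scales }s}s\,M(s/2)\le20W.\tag{3}$$

A vertex is *marked at scale $s$* if it is within $Ks$ of a mark of size at least $s$.

We identify each branch with an interval of its own copy of the real line, by arc length. Given a branch $\gamma$, choose for every vertex $z$ a nearest vertex of $\gamma$, once and for all. Let $\pi(z)$ be its position and $\mathrm{off}(z)$ its distance from $z$. Since $\gamma$ is a shortest path,

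$$\big|\,|\pi(z)-\pi(z')|-D(z,z')\,\big|\le\mathrm{off}(z)+\mathrm{off}(z').\tag{4}$$

**Lemma 2** *On the branches of length at least $s/2$, consider the vertices that are within $2Ks$ of a mark of size at least $s$. Their positions can be covered by a total of at most $2M(s/2)$ intervals, each of length $4Ks$.*

**Proof.** For each such mark, take the earliest of these branches that has a vertex within $2Ks$ of it. One interval covers all such vertices on that branch. Any such vertex on a later branch is within $4Ks$ of the earlier branch. By (B2), it lies within $4Ks$ of the base of its own branch. So one interval per mark and one per branch suffice. ∎

We now attach two scales and a branch to each greedy move. Let $s_0$ be the largest scale with $s_0\le\varepsilon\mu$, so that

$$s_0/\varepsilon\le\mu<2s_0/\varepsilon.\tag{5}$$

Let $\sigma$ be the smallest scale $\sigma\ge s_0$ at which $p$ is marked. It exists and is at most $W$, because of the mark on $v_{start}$.

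The first branch has length at least $D(p,y)/2\ge s_0$. By (B1), we can choose a branch $\gamma$ of length at least $s_0$ with $\mathrm{off}(p)\le s_0$. Call the move *tight* if $\sigma=s_0$, and *flat* otherwise.

### 4.3 Flat moves

Fix a flat move. Since $s_0\le\sigma/2$, (5) gives $\mu<32r\sigma$ and $\lambda<32r^2\sigma$. Put

$$R=K\sigma/8=512r^2\sigma,\qquad\|z\|=\max\{\mu,D(p,z)\}.$$

We first show that the graph near $p$ is a thin corridor along $\gamma$.

**Lemma 3** *The branch $\gamma$ has length at least $\sigma/2$. If $D(p,z)\le R$, then $\mathrm{off}(z)\le\varepsilon\|z\|$, and every edge incident with $z$ has length at most $\varepsilon\|z\|$.*

**Proof.** Let $s$ be a scale with $s_0\le s\le\sigma/2$. Since $p$ is unmarked at scale $s$, we have $D(p,v_{start})>Ks$. Thus (B1) applies, and some branch of length at least $s$ comes within $s$ of $p$.

No other branch of length at least $s$ comes within $Ks/3$ of $p$. Otherwise, by (B2), the base of the later of the two branches would be within $2Ks/3+Ks/3$ of $p$, and $p$ would be marked. The branch obtained at scale $2s$ comes within $2s\le Ks/3$ of $p$, so it is the branch obtained at scale $s$. All these branches therefore equal $\gamma$, which proves the first claim.

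Given $z$, take the smallest scale $s\ge s_0$ with $D(p,z)\le Ks/4$. Then $s\le\sigma/2$. Either $s=s_0$ or $s<8D(p,z)/K$, and in both cases $s\le\varepsilon\|z\|$. By (B1), $z$ is within $s$ of a branch of length at least $s$. That branch comes within $Ks/3$ of $p$, so it is $\gamma$. Finally, an edge of length at least $s$ at $z$ would make $p$ marked at scale $s$. ∎

The next lemma is the reason for the backtracking rule. It says that all nearby open vertices lie on one side of the agent.

**Lemma 4** *Shift the coordinate on $\gamma$ so that $\pi(p)=0$. For one of its two orientations, the following holds at the time of the move. If $z$ is open and $D(p,z)\le R/4$, then $z$ and all its neighbors have $\pi>\mu/2$.*

**Proof.** The vertex $v$ of Lemma 1 is farther than $R$ from $p$. If $v=v_{start}$, this holds because $p$ is unmarked at scale $\sigma/2$. Otherwise it follows from the edge bound in Lemma 3.

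Follow the trail backward from $p$, and let $q$ be the last vertex before the distance from $p$ first exceeds $R$. By Lemma 3, $D(p,q)\ge(1-\varepsilon)R$. By (4), we can orient the coordinate so that $\pi(q)\le-(1-3\varepsilon)R$.

Let $z$ be open, with $u=D(p,z)\le R/4$. By (2), $u\ge\mu$. Suppose that $\pi(z)\le0$. Since $|\pi(z)|\le(1+2\varepsilon)u<|\pi(q)|$, the trail between $q$ and $p$ has consecutive vertices $x,x'$ with $\pi(x)\le\pi(z)\le\pi(x')$.

Put $U=\max\{\|x\|,\|x'\|,u\}$. Lemma 3 and (4) give $|\pi(x)-\pi(x')|\le3\varepsilon U$. Hence both $x$ and $x'$ are within $5\varepsilon U$ of $z$. It follows that $U\le u+5\varepsilon U$, and so $D(x,z)\le6\varepsilon u$. Therefore

$$\delta(x)\le6r\varepsilon u=3u/16 .$$

On the other hand, the trail from $x$ to $p$ has length at least $D(x,p)\ge(1-6\varepsilon)u\ge13u/16$. This contradicts Lemma 1.

Thus $\pi(z)>0$, and (4) gives $\pi(z)\ge(1-2\varepsilon)u$. For a neighbor $z'$ of $z$, Lemma 3 and (4) give $|\pi(z')-\pi(z)|\le4\varepsilon u$. Both positions are at least $(1-6\varepsilon)u>\mu/2$. ∎

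### 4.4 Counting the moves

We give each move an open interval on the line of its branch, with one end at $\pi(p)$.

- A tight move gets an interval of length $\sigma/(2\varepsilon)$, in a direction that is fixed for each branch.
- A flat move gets the interval of length $\mu/2$ in the direction of $\pi(y)$. Since $D(p,y)\le\lambda\le R/4$, Lemma 4 shows that it lies between $\pi(p)$ and $\pi(y)$.

By (5), each interval has length at least $\mu/4$ and at most $K\sigma$.

**Lemma 5** *Two moves of the same type, with the same $\sigma$ and the same branch, have disjoint intervals.*

**Proof.** Let the primed move be the later one.

If both are tight, then $length(e')\le\varepsilon\mu'<2\sigma$, and (2) gives $D(p,a')\ge\sigma/\varepsilon$. By (4),

$$|\pi(p)-\pi(p')|\ge\sigma/\varepsilon-4\sigma\ge\sigma/(2\varepsilon),$$

so the intervals are disjoint.

Suppose that both are flat and that their intervals meet. Then (4) gives $D(p,p')\le\mu+\mu'<64r\sigma$. Hence $a'$ and $y'$ are within $96r^2\sigma\le R/4$ of $p$. Both are open at the time of the earlier move, and $p'$ is a neighbor of $a'$. In the coordinate of Lemma 4 for the earlier move, $\pi(p')$ and $\pi(y')$ therefore both exceed $\mu/2$. The later interval lies between these two positions, while the earlier one is $(0,\mu/2)$. This is a contradiction. ∎

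Consider the moves with $\sigma=s$. Each has a branch of length at least $s/2$, and the vertex at position $\pi(p)$ is within $2Ks$ of a mark of size at least $s$. By Lemma 2, all their intervals lie in at most $2M(s/2)$ intervals of length $6Ks$. Applying Lemma 5 to each of the two types gives

$$\sum_{\text{moves with }\sigma=s}\mu\ \le\ 2\cdot4\cdot12Ks\,M(s/2).$$

Sum over $s$ using (3), multiply by $r$, and add the discarded moves. We obtain

$$\Lambda\le1920\,KrW+32r^2W=O(r^3W).$$

This proves (1) and Theorem 1. ■

Every postman tour has length at least $weight$, which gives the following result.

**Corollary 1** *With $k=0$, PBA has competitive ratio $O(r^4)$ for the on-line Chinese Postman problem on $r$-reversible graphs.*

Some dependence on $r$ in Theorem 1 is necessary. Take $\lceil r\rceil$ unit edges from $u$ to $v$ and one edge of length $r$ back. Every tour of this graph costs $\Omega(r)\cdot weight$.

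## 5 Implementation

PBA needs only its map and its trail. One run of Dijkstra's algorithm on the reversed map gives all values $\delta(x)$. Further runs give $\hat d$ and $\hat r$, and one scan of the trail then decides step 4. Branches, marks and scales are never computed, and the large constants of the analysis do not appear in the algorithm.

The parameter $k$ plays a role like the one it has in VECA. An exploitation algorithm is never overruled as long as its moves along explored edges total at most $k$ times the explored weight.

## 6 Nearly Eulerian Domains

In an $r$-reversible graph, each action can be undone cheaply on its own. In a balanced graph, all actions can be undone cheaply together. The second property does not suffice for a linear guarantee.

**Theorem 2** *Fix $\beta>1$, and let $g=1+\frac{\beta-1}{2\beta+4}$. For every deterministic algorithm, there are arbitrarily large $\beta$-balanced graphs with unit lengths on which it needs $\Omega(weight^{1+\log_6g})$ steps to find the goal without heuristic information. The same bound holds for exploring the graph.*

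**Proof.** Constants in this proof depend on $\beta$. Note that $1<g<3/2$.

*Gates.* A *gate* is a directed graph with three terminals: an entrance $a$, a drain $b$ and an exit $c$. No edge enters $a$, no edge leaves $b$ or $c$, and all vertices are reachable from $a$. A gate carries a flow with values in $[1,\beta]$ that is conserved at all other vertices. Its *intake* is the flow out of $a$, and its *waste* is the flow into $b$.

A *probe* is a walk from $a$ that ends when it reaches $b$ or $c$. The agent remembers earlier probes. An adversary *holds* a gate for $t$ probes if it can reveal the gate adaptively so that the first $t$ probes miss $c$.

We construct gates $G_i(w)$ with integer waste $w\ge1$ and integer intake $S_i(w)\ge3w$, each held for $t_i(w)$ probes. The intake and waste do not depend on the agent's moves. Let $w_0$ be a sufficiently large constant.

If $i=0$ or $w<w_0$, the gate consists of $3w$ edges leaving $a$, each with flow 1. The first $w$ edges that the agent tries lead to $b$, and the others lead to $c$. Thus $t_i(w)=w$.

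*The recursive step.* Otherwise put

$$u=\lfloor w/2\rfloor,\quad x=\Big\lfloor\frac{3u}{\beta+2}\Big\rfloor,\quad y=\lfloor\beta x\rfloor,\quad z=u-x,\quad w'=x+y+w-2u .$$

Without rounding, both $x+y$ and $2u+z$ would equal $2gu$. With rounding, and for $w\ge w_0$, we have $x,z\ge1$ and

$$2u\le x+y\le2u+z,\qquad w'=gw+O(1),\qquad 2u+z=gw+O(1).\tag{6}$$

In particular, $z\le y-u\le2z$ and $w'\ge w$. The gate $G_i(w)$ has four parts:

- a *front* $G_{i-1}(w')$ with entrance $a$, drain $h$ and exit $c$;
- two *copies* of $G_{i-1}(u)$ with entrances $a_1,a_2$, exits $c_1,c_2$ and common drain $b$;
- a *tail* $G_{i-1}(z)$ with entrance $a_3$, drain $b_3$ and exit $c_3$.

One copy is *dead* and the other is *live*. Write $S=S_{i-1}(u)$ and $S'=S_{i-1}(z)$. If copy 1 is the dead one, we add the following edges. The other case is symmetric.

| Edges | Number |
|---|---|
| $h\to a_1$ and $h\to a_2$ | $x$ each |
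| $h\to b$ | $w-2u$ |
| $c_1\to a_1$ | $S-x$ |
| $c_2\to a_2$ | $S-y$ |
| $c_2\to a_3$ | $y-u$ |
| $c_3\to a_3$ | $S'-(y-u)$ |
| $c_3\to c$ | $y-u-z$ |
| $b_3\to c_1$ | $z$ |

These numbers are nonnegative by (6), because $S\ge3u$ and $S'\ge3z$. The edges $h\to a_2$ carry flow $y/x\in[1,\beta]$, and all other new edges carry flow 1.

Flow is conserved. The vertex $h$ receives and sends $w'$. The entrances $a_1,a_2,a_3$ receive $S,S,S'$. The vertices $c_1,c_2,c_3,b_3$ receive and send $S-x$, $S-u$, $S'-z$ and $z$, respectively. The waste is $w$, and the intake is $S_{i-1}(w')\ge3w$. Notice that the waste of the tail supplies the dead copy and so adds nothing to the total waste.

*The adversary.* It runs the strategies of the four parts. The first copy to begin more than $t_{i-1}(u)$ probes is declared dead. Neither $c_1$ nor $c_2$ has been visited at that point, so this choice is consistent with everything the agent has seen.

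Each probe of $G_i(w)$ contains one probe of the front. To reach $c$ other than through the exit of the front, the agent must first complete $t_{i-1}(u)$ probes of each copy and $t_{i-1}(z)$ probes of the tail. Each of these uses up a whole probe of $G_i(w)$. Indeed, the former end at $b$, and the latter end at $b_3$, from which only the dead copy and $b$ are reachable. We can therefore take

$$t_i(w)=\min\{t_{i-1}(w'),\ 2t_{i-1}(u)+t_{i-1}(z)\}.$$

By (6) and induction, $t_i(w)\ge g^iw-E_i$, where $E_0=w_0$ and $E_i=3E_{i-1}+Cg^i$ for a suitable constant $C$. This also covers $w<w_0$, where the right side is negative. We have $E_i=O(3^i)$.

*The size.* By (6), $S_i(w)=O(g^iw)$, so the recursive step adds $O(g^iw)$ edges. The wastes of its four parts sum to $2gw+O(1)$. Hence $G_i(w)$ has at most $A_iw+B_i$ edges, where

$$A_i=2gA_{i-1}+O(g^i),\qquad B_i=4B_{i-1}+O(A_{i-1}).$$

Thus $A_i=O((2g)^i)$ and $B_i=O(4^i)$. Choose $w=\lceil2E_i/g^i\rceil$. The gate then has at most $m$ edges, for some $m=\Theta(6^i)$, and it is held for at least $g^iw/2$ probes.

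*The graph.* Join $b$ to $a$ by $w$ internally disjoint paths of $\lceil m/w\rceil$ edges each. Join $c$ to $a$ by $S_i(w)-w$ edges. Flow 1 on these edges completes a circulation with values in $[1,\beta]$. The resulting graph is strongly connected and $\beta$-balanced, and its weight is $\Theta(m)$.

Start the agent at $a$ and make $c$ the goal. Every failed probe forces the agent through one of the long paths. It therefore takes at least $mg^i/2=\Omega(m^{1+\log_6g})$ steps to reach $c$. ■

## 7 Extensions

The proof of (1) bounds the sum of the distances $\delta(p)$ and never uses which open vertex the agent goes to. In step 5, the exploitation algorithm may therefore choose any explored path of length at most $\alpha\,\delta(p)$ to an open vertex, for a fixed $\alpha\ge1$. The guarantee becomes $O(\alpha r^4+kr)\cdot W$. In this way, heuristic values keep some influence even when no free move is available.

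Theorem 2 also holds without parallel edges, since subdividing every edge preserves the circulation and doubles the weight.

## 8 Conclusion

Linear performance guarantees do not require opposite edges. It is enough that every action can be undone at a comparable cost, even if the agent knows neither how to undo it nor the ratio of the costs. In contrast, the deterministic guarantee for Eulerian graphs is lost, by a polynomial factor, under every fixed amount of imbalance.

Two questions remain open. The best factor in Theorem 1 lies between $\Omega(r)$ and $O(r^4)$, and we have not determined it. We also do not know whether randomized algorithms can escape Theorem 2 when $\beta$ is close to 1.
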